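\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\br}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\begin{document}

\begin{frontmatter}
\title{A quasi-polynomial sampler and a conditional lower bound for process regression with independent t errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Posterior computation is studied for Gaussian process regression with independent Student t errors. For data generated by the model, the usual Gibbs sampler, fed one observation at a time, approaches the exact posterior in total variation in quasi-polynomial time. This holds for every bounded kernel, every design and every positive degree of freedom. Independent runs also give the marginal likelihood with small relative error. Conversely, suppose that finding equal subset sums takes exponential time. Then, for at most two degrees of freedom and prior variances as large as the sample size, no polynomial-time sampler exists, even for data generated by the model.
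\end{abstract}

\begin{keyword}
Robust regression \sep Gibbs sampler \sep Self-decomposability \sep Weak Poincar\'e inequality \sep Average-case complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

For responses observed at arbitrary covariate values $x_1,\dots,x_n$, consider the process regression model
\begin{equation}\label{model}
y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,n,
\end{equation}
where the unknown function $f$ has a centred Gaussian process prior with kernel $k$. With normal errors this is Gaussian process regression (GPR). Its posterior is explicit, but it is sensitive to outliers.

The extended t-process regression model of \cite{WSL} lets $f$ and the errors share one random scale. It keeps the explicit formulas, and for given parameters its predictor is still linear in the responses. \cite{WLS} gave a Bayesian procedure for its degree of freedom (DF) and kernel parameters. They concluded that errors independent of $f$ would be preferable, and left that model open because its integrals appear intractable. \cite{WNLS} approximate such integrals by h-likelihood, and mention the version in which every observation has its own scale. That version has independent Student t errors, and it is the subject of this paper.

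The posterior of this model can have many modes. It is usually explored by a Gibbs sampler \citep{Geweke,Neal}, or replaced by a Laplace or expectation propagation approximation \citep{VJV,JVV}. Geometric ergodicity is known for related samplers \citep{RH}, but it does not say how the cost grows with $n$. The posterior is log-concave when the kernel matrix has small spectral norm, and measure decomposition reaches somewhat further under a spectral condition \citep{BB,MW}. For likelihoods that are not log-concave, the recent general scheme of \cite{Moss} comes with exponential worst-case bounds only. We know of no published subexponential guarantee for general bounded kernels.

This paper gives upper and lower bounds on the cost for data generated by the model.
(a) For every bounded kernel and every DF, the Gibbs sampler reaches the posterior in time $\exp\{(\log n)^{O(1)}\}$ if the observations are added one at a time. Nothing is assumed about the design, the covariate dimension or the smoothness of the kernel. An adversary may also change polylogarithmically many responses by polynomially large amounts.
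(b) A cost of the same form suffices for the marginal likelihood, and hence for Bayesian inference on the DF and the kernel over a finite grid.
(c) Under an exponential hardness assumption on subset sums, the problem is not polynomial if the DF is at most 2 and the prior variances may grow to $n$.

The main idea for (a) is that the t distribution is self-decomposable. This forces the slowly relaxing parts of each error and of its score to be positively correlated, up to a controlled defect. The Gaussian prior forces the sum of these correlations to be essentially negative. The slow parts must therefore be small.

Section 2 describes the sampler and states (a) and (b). Section 3 states (c), and Section 4 lists what remains open. The proofs are in the Supplementary Material.

\section{Methodology}
\subsection{Independent error model}

Let $\nu>0$ be the classical DF, which is twice the parameter of that name in \cite{WLS}. We measure the responses in units for which the errors have density
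\[
g(x)=c_\nu(1+x^2)^{-(\nu+1)/2}.
\]
Write $f=(f_1,\dots,f_n)^\top$ with $f_j=f(x_j)$, and $K=(k(x_j,x_l))_{n\times n}$. The model has the hierarchical form
\begin{equation}\label{hier}
f\sim N(0,K),\qquad \omega_j\stackrel{ind}{\sim}G(\nu/2,1/2),\qquad y_j\mid f,\omega\stackrel{ind}{\sim}N(f_j,1/\omega_j),
\end{equation}
where $G(a,b)$ is the gamma distribution with shape $a$ and rate $b$, and $\omega$ is independent of $f$. The matrix $K$ may be singular. In this section we assume only that
\begin{equation}\label{bounded}
K_{jj}\le v,\qquad j=1,\dots,n,
\end{equation}
for some $v\ge1$. The squared exponential and Mat\'ern kernels satisfy this with $v$ independent of $n$. So does their sum with a linear kernel on bounded covariates. The spectral norm of $K$ may be as large as $nv$.

\subsection{Estimation procedure}

Let $\pi_i^y$ be the posterior of $f$ given $y_1,\dots,y_i$. A Gibbs sweep for $\pi_i^y$ first draws
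\[
\omega_j\stackrel{ind}{\sim}G\Big(\frac{\nu+1}{2},\frac{1+(y_j-f_j)^2}{2}\Big),\qquad j\le i.
\]
It then draws $f$ from the GPR posterior given $y_1,\dots,y_i$ with error variances $1/\omega_j$.

The procedure starts from $f\sim N(0,K)$ and, for $i=1,\dots,n$ in turn, makes $T$ sweeps for $\pi_i^y$. Adding data gradually is a familiar device \citep{Chopin}. Let $\hat\pi_i^y$ be the law of the state after stage $i$. A run costs $O(n^4T)$ arithmetic operations and scalar random draws.

To estimate the marginal likelihood $p(y)$, make $M$ independent runs. Let $f^{(l,i)}$ be the state of run $l$ after stage $i$, and put
\begin{equation}\label{phat}
\hat p(y)=\prod_{i=1}^n\frac1M\sum_{l=1}^M g\big(y_i-f_i^{(l,i-1)}\big).
\end{equation}

\subsection{Prediction and consistency}

For an integer $q\ge0$ and a number $R\ge0$, let $\mathcal N(y)$ be the set of vectors obtained from $y$ by changing at most $q$ coordinates, each by at most $R$. Uncontaminated data correspond to $q=0$.

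\begin{theorem}\label{thm1}
For every $\nu>0$ there is a constant $C$, depending only on $\nu$, with the following property. Suppose that $y$ is generated from \eqref{hier}, that \eqref{bounded} holds and that $0<\delta<1/2$. If
\[
\log T\ge C\big[v\{\log(2n/\delta)+q\log(1+R)\}\big]^{C},
\]
then
\[
E\sup_{y'\in\mathcal N(y)}\ \max_{i\le n}\ \|\hat\pi_i^{y'}-\pi_i^{y'}\|_{\TV}\le\delta .
\]
\end{theorem}

The cost is quasi-polynomial in $n/\delta$ whenever $v$, $q$ and $\log(1+R)$ are bounded by powers of $\log n$. Given the vector $f$, the process at new covariate values has an explicit Gaussian law. The same error bound therefore holds for the joint predictive distribution at any set of new points.

The sampler cannot be expected to work for every data vector. For example, if all covariates coincide and the responses form two distant groups of equal size, the posterior has two modes separated by an exponentially deep valley.

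\begin{theorem}\label{thm2}
Suppose that $\nu>0$, that \eqref{bounded} holds and that $0<\delta<1/2$. There are constants $C_1,C_2$, depending only on $\nu$, such that the following hold for
\[
M=\lceil C_1v^{\nu+1}n^2/\delta^2\rceil,\qquad \log T\ge C_2\{v\log(2n/\delta)\}^{C_2}.
\]
(i) If $y$ is generated from \eqref{hier}, then $E|\hat p(y)/p(y)-1|\le\delta$.\\
(ii) Let $\vartheta=(\nu,K)$ have a prior $\Pi_0$ on a finite set, and generate $(\vartheta,y)$ from the resulting model. Compute $\hat p_\vartheta(y)$ for each $\vartheta$, with its own $M$ and $T$. Draw $\vartheta$ with probability proportional to $\Pi_0(\vartheta)\hat p_\vartheta(y)$, and then draw $f$ by a fresh run. The expected total variation distance between the law of this draw given $y$ and the posterior of $(\vartheta,f)$ is at most $2\delta$.
\end{theorem}

For fixed random seeds, \eqref{phat} is a sequential prediction strategy in the sense of \cite{SKF}. Part (i) bounds its distance from the exact Bayesian strategy over the whole sample, with no division by $n$. The finite set in part (ii) may contain inclusion patterns for the covariates and multiples of a kernel. The latter give a discretized t-process prior that is independent of the errors. The error scale can be included by rescaling $y$.

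\section{Complexity study}

We now show that data generated by the model can still be hard. The error density $g$ need only satisfy the following condition.

\medskip\noindent
(C1) $g$ is symmetric, can be simulated efficiently, and $g(x)|x|^{\nu+1}$ is bounded above and away from zero for $|x|\ge1$.
\medskip

The \emph{equal sums problem} of size $m$ is this: given $m$ integers in $[0,2^{m/8})$, find two different sets of indices with the same sum. For large $m$ a solution always exists, by the pigeonhole principle. Finding one means finding a collision in the subset sum hash function \citep{IN}. To our knowledge, all known algorithms take exponential time. We assume hardness only in the worst case.

\medskip\noindent
(C2) There is $\gamma>0$ such that no randomized algorithm with running time $O(2^{\gamma m})$ solves every instance of every large size $m$ with probability at least $1/3$.
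\medskip

A \emph{sampler} for a class of kernel matrices is any randomized algorithm that receives a rational $K$ from the class and can read $y=f+\varepsilon$ to any precision. The law of its output must be within expected total variation distance $1/2$ of the posterior of $f$. The expectation is over $f\sim N(0,K)$ and independent errors with density $g$.

\begin{theorem}\label{thm3}
Assume (C1) and (C2).\\
(i) If $0<\nu\le2$, there is $c>0$ such that no sampler for the class $\max_jK_{jj}\le n$ runs in time $O(n^{c\log n/\log\log n})$.\\
(ii) If $0<\nu\le2$, then for every $\beta$ there is $C$ such that no sampler for the class $\max_jK_{jj}\le(\log n)^C$ runs in time $O(n^\beta)$.\\
(iii) There is $c>0$, depending only on $\gamma$, such that for $2<\nu\le11/5$ no sampler for the class $\max_jK_{jj}\le n$ runs in time $O(n^\beta)$ with $1\le\beta\le c/(\nu-2)$.
\end{theorem}

For the classes in (ii), Theorem \ref{thm1} gives a quasi-polynomial cost under t errors. When $\nu\le2$ and (C2) holds, no single polynomial serves for all of them.

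The reduction itself does not use (C2). It turns a polynomial-time sampler in (i) into an algorithm for equal sums with running time $\exp\{O(\sqrt{m\log m})\}$. This gives a lattice version of the result. Take a $d\times m$ matrix modulo $d^{O(1)}$, with $m$ a large multiple of $d\log d$, and pack each column into one integer, leaving room for carries. Equal sums then give a kernel vector with entries in $\{0,\pm1\}$. By \cite{Ajtai} and \cite{MR}, such a sampler would approximate the shortest independent vectors of every $d$-dimensional lattice within a polynomial factor. Its time would be $\exp\{O(\sqrt d\log d)\}$ times a polynomial in the input length.

The matrices in the proof are invertible. If $K=(X^\top X)^{-1}$, then $y$ is distributed as the least squares estimator in a normal linear model with design $X$, unit noise variance and coefficients $\varepsilon$. Thus the theorem also applies to regression with independent Cauchy priors, or horseshoe priors \citep{CPS} with fixed global scale. Both satisfy (C1) with $\nu=1$.

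The closest hardness results that we know are those of \cite{BSV} for average-case $k$-SUM and of \cite{GVV} for sparse regression. Cutting a subset sum instance into blocks is standard. The additional point here is to realize the blocks by an event of ordinary independent heavy-tailed errors.

\section{Conclusions}

For data generated by the model, the integrals of the independent t error model can be approximated in quasi-polynomial time for every bounded kernel, using only the usual Gibbs sweeps. Under (C2), polynomial time is impossible for $\nu\le2$ and prior variances up to $n$.

The constants are large, so the results do not prescribe a practical number of sweeps. We have not decided whether polynomial time suffices for fixed $v$, or for arbitrary kernels when $\nu$ is large. The guarantees average over the prior of $f$, and are not claimed for every fixed regression function.

\newpage
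\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

Until the proof of Theorem \ref{thm3}, $C$ and $c$ are positive constants that depend only on $\nu$ and may change between occurrences. Put $\br{x}=(1+x^2)^{1/2}$ and $\psi=-g'/g$. Then
\begin{equation}\label{basic}
g(x+a)\le(1+|a|)^{\nu+1}g(x),\qquad |\psi(x)|\le\frac{\nu+1}{\br x},\qquad |\psi'(x)|\le\frac{\nu+1}{\br x^2}.
\end{equation}

Lemmas 1 and 2 give a positivity property of the t distribution. Lemmas 3 and 4 transfer it to one coordinate of the posterior. Lemma 5 sums over the coordinates, and Lemma 6 deduces a weak Poincar\'e inequality in the sense of \cite{RW}.

The first lemma is classical. It expresses the self-decomposability of $g$ \citep{Halgreen,SY}.

\begin{lemma}\label{L1}
There is a smooth positive function $\kappa$ on $(0,\infty)$ such that $\kappa(a)\le C/a$ for $a\le1$, $\kappa(a)\le Ca^{-\nu}$ for $a\ge1$, $\rho(a):=-\kappa'(a)\ge c\br a^{-\nu-1}$, and
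\begin{equation}\label{stein}
xg(x)=\int_0^\infty\kappa(a)\{g(x-a)-g(x+a)\}\,da .
\end{equation}
\end{lemma}

\begin{proof}
By the Bessel function formula of \cite{Grosswald} and \cite{Ismail}, the characteristic function of $g$ satisfies
\[
-\frac{\hat g'(\xi)}{\hat g(\xi)}=\int_0^\infty\frac{2\xi\,w(t)}{\xi^2+t^2}\,dt,\qquad
w(t)=\frac{2}{\pi^2t\{J_{\nu/2}(t)^2+Y_{\nu/2}(t)^2\}}.
\]
The function $w$ is positive and continuous, is of exact order $t^{\nu-1}$ at zero, and tends to $1/\pi$ at infinity. Hence $\kappa(a)=\int_0^\infty e^{-at}w(t)\,dt$ satisfies the stated bounds, and
\[
\log\hat g(\xi)=-2\int_0^\infty(1-\cos\xi a)\,\kappa(a)\,da/a .
\]
For $0<\theta\le1$, let $g_\theta$ be the infinitely divisible density obtained on replacing $\kappa(a)$ by $e^{-\theta a}\kappa(a)$. It has finite variance, and $\hat g_\theta\le\hat g_1\le Ce^{-c|\xi|}$. For this modified pair, both sides of \eqref{stein} are continuous, lie in $L^2$ and have the same Fourier transform.

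As $\theta\to0$, $g_\theta\to g$ and $g_\theta'\to g'$ uniformly, and $g_\theta\to g$ in $L^1$ by Scheff\'e's lemma. Since $\kappa(a)\min(a,1)$ is bounded, the identity passes to the limit.
\end{proof}

In the next lemmas $L\ge2$ and $\Lambda=(1+L)^{\nu+1}$.

\begin{lemma}\label{L2}
For probability measures $\alpha_1,\alpha_2$ on $[-L,L]$, define
\[
p_i(t)=\int g(t-x)\,\alpha_i(dx),\quad s_i=-\frac{p_i'}{p_i},\quad
m_i(t)=\frac{\int(t-x)g(t-x)\,\alpha_i(dx)}{p_i(t)} .
\]
Then
\[
\int p_1(s_1-s_2)(m_1-m_2)\,dt\ \ge\ L^{-C}\int\frac{(p_1-p_2)^2}{g}\,dt .
\]
\end{lemma}

\begin{proof}
Let $u=\log(p_2/p_1)$. By \eqref{basic}, $\Lambda^{-1}\le p_i/g\le\Lambda$, so $|u|\le2\log\Lambda$. Each $s_i(t)$ is an average of $\psi(t-x)$ over $|x|\le L$, so $u'=s_1-s_2$ is $O(t^{-2})$ at infinity. By \eqref{stein},
\[
p_1(t)(m_1-m_2)(t)=\int_{\mathbb R}\operatorname{sgn}(a)\kappa(|a|)\,p_1(t-a)\{1-e^{u(t-a)-u(t)}\}\,da .
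\]
Multiply by $u'(t)$ and integrate. The double integral converges absolutely, because $\kappa(a)\min(a,1)$ is bounded and $u'$ is integrable. Put $\Phi(r)=r+e^{-r}-1$, substitute $t=x+a$, and integrate by parts on each half-line of $a$. The left side of the lemma becomes
\begin{align*}
&\iint p_1(x)\operatorname{sgn}(a)\kappa(|a|)\,\partial_a\Phi\{u(x+a)-u(x)\}\,da\,dx\\
&\qquad=\iint p_1(x)\rho(|t-x|)\,\Phi\{u(t)-u(x)\}\,dt\,dx .
\end{align*}
The boundary terms vanish by the bounds on $\kappa$.

Now $\Phi(r)\ge r^2e^{-|r|}/2$. Also $\rho(|t-x|)\ge cg(t)$ when $|x|\le|t|$. Restricting to this region and using symmetry, the last integral is at least
\[
L^{-C}\iint g(x)g(t)\{u(t)-u(x)\}^2
\ge L^{-C}\iint p_2(x)p_2(t)\{e^{-u(t)}-e^{-u(x)}\}^2 .
\]
The double integral on the right equals $2\int(p_1-p_2)^2/p_2$, and $p_2\le\Lambda g$.
\end{proof}

We next define the slow part of a function. Let $\mu$ be a probability measure on $\mathbb R^n$ with a continuous density whose positivity set is convex, and write $\mu(h)=\int h\,d\mu$. Let $\cE_\mu(h,h')=\mu(\nabla h\cdot\nabla h')$ be the Dirichlet form obtained by closure from the bounded Lipschitz functions, and put $\cE_\mu(h)=\cE_\mu(h,h)$. For $\lambda>0$, its resolvent $Q$ is defined by
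\begin{equation}\label{res}
\mu\{(\varphi-Q\varphi)h\}=\lambda\cE_\mu(Q\varphi,h)\quad\text{for all $h$ in the domain of $\cE_\mu$.}
\end{equation}
It is self-adjoint and is given by a Markov kernel. Put
\begin{align*}
G_\mu(\varphi)&=\Cov_\mu(\varphi,Q\varphi)=\sup_h\{2\Cov_\mu(\varphi,h)-\Var_\mu(h)-\lambda\cE_\mu(h)\},\\
D_\mu(\varphi)&=\lambda\cE_\mu(Q\varphi).
\end{align*}
Thus $G_\mu(\varphi)$ measures the variance that has not relaxed by time $\lambda$. The spectral theorem gives
\begin{equation}\label{GD}
G_\mu(\varphi)=\Var_\mu(Q\varphi)+D_\mu(\varphi)\le\Var_\mu(\varphi),\qquad D_\mu(\varphi)=-\lambda\partial_\lambda G_\mu(\varphi).
\end{equation}

\begin{lemma}\label{L3}
Let $\pi=u\mu$ be a probability measure, with resolvent $\Pi$ at the same $\lambda$. Suppose that $\Gamma\ge2$, $\Gamma^{-1}\le u\le\Gamma$ and $|\varphi|,|\chi|\le\Gamma$. Then
\begin{gather}
\Big|\pi(\varphi\,\Pi\chi)-\mu\Big\{\frac{Q(u\varphi)Q(u\chi)}{Qu}\Big\}\Big|
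\le\Gamma^C\{D_\mu(u)+D_\mu(u\varphi)+D_\mu(u\chi)+D_\pi(\chi)\},\label{comp1}\\
G_\pi(\chi)\le\Gamma^C\{G_\mu(u)+G_\mu(u\chi)\}.\label{comp2}
\end{gather}
\end{lemma}

\begin{proof}
The two forms have the same domain and are comparable within a factor $\Gamma$. Put $h=Q(u\varphi)/Qu$ and $\tilde\chi=\Pi\chi$. Both are bounded by $\Gamma$, and $Qu\ge\Gamma^{-1}$. Four applications of \eqref{res} give
\begin{align*}
\pi(\varphi\tilde\chi)&=\mu\{(Qu)h\tilde\chi\}+\lambda\cE_\mu(Q(u\varphi),\tilde\chi),\\
\mu\{(Qu)h\tilde\chi\}&=\pi(h\tilde\chi)-\lambda\cE_\mu(Qu,h\tilde\chi),\\
\pi(h\tilde\chi)&=\pi(h\chi)-\lambda\cE_\pi(\tilde\chi,h),\\
\pi(h\chi)&=\mu\{hQ(u\chi)\}+\lambda\cE_\mu(Q(u\chi),h).
\end{align*}
Add them, and use $|\nabla h|\le\Gamma|\nabla Q(u\varphi)|+\Gamma^2|\nabla Qu|$ with the Cauchy--Schwarz inequality. This proves \eqref{comp1}.

For every test function $h'$, we have $\Cov_\pi(\chi,h')=\Cov_\mu(u\chi-\pi(\chi)u,h')$ and $\Var_\pi(h')\ge\Gamma^{-1}\Var_\mu(h')$. The variational formula gives $G_\pi(\chi)\le\Gamma G_\mu(u\chi-\pi(\chi)u)$, which implies \eqref{comp2}.
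\end{proof}

Now let $x$ be a linear function on $\mathbb R^n$ with $|x|\le L$ almost surely under $\mu$. Later, $\mu$ will be a leave-one-out posterior and $x$ the function value at the omitted point. For $t\in\mathbb R$, put
\[
g_t=g(t-x),\qquad p(t)=\mu(g_t),\qquad \pi_t=g_t\mu/p(t),
\]
and let $\Pi_t$ be the resolvent of $\pi_t$. Define
\[
e_t=g_t/g(t),\qquad \varphi_t=(t-x)/\br t,\qquad \chi_t=\br t\,\psi(t-x).
\]
By \eqref{basic}, $e_t$, $1/e_t$, $|\varphi_t|$ and $|\chi_t|$ are at most $L^C$, uniformly in $t$. Finally, put
\begin{align*}
J(\lambda)&=\int p(t)\Cov_{\pi_t}\{t-x,\Pi_t\psi(t-x)\}\,dt,\\
H(\lambda)&=\int g(t)\{G_\mu(e_t)+G_\mu(e_t\varphi_t)+G_\mu(e_t\chi_t)+G_{\pi_t}(\chi_t)\}\,dt .
\end{align*}
Then $0\le H\le L^C$, and $-\lambda H'$ is the same integral with $D$ in place of $G$.

\begin{lemma}\label{L4}
For $0<\eta<1/4$ there are numbers $1\le A_1\le A_2\le\{L\log(1/\eta)\}^C$, depending only on $\nu$, $L$ and $\eta$, such that for all $\lambda>0$,
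\[
H(\lambda)\le A_1J(\lambda)-A_2\lambda H'(\lambda)+\eta .
\]
\end{lemma}

\begin{proof}
Let $I=\int g(t)G_\mu(e_t)\,dt$. We bound $I$ by $J$, and then $H$ by $I$.

\emph{Step 1.} The covariance in $J$ equals $\Cov_{\pi_t}(\varphi_t,\Pi_t\chi_t)$. Apply \eqref{comp1} with $u=e_t/\mu(e_t)$.

The essential point is that $Q$ does not depend on $t$. For $\mu$-almost every $\xi$, the law of $x$ under $Q(\xi,\cdot)$ is carried by $[-L,L]$. Let $p_\xi,s_\xi,m_\xi$ be the functions of Lemma \ref{L2} for this law, and let $p,s,m$ be those for the law of $x$ under $\mu$. The $\mu$-averages of $p_\xi$, $p_\xi s_\xi$ and $p_\xi m_\xi$ are $p$, $ps$ and $pm$. Hence, at each $t$,
\[
p\Big[\mu\Big\{\frac{Q(u\varphi_t)Q(u\chi_t)}{Qu}\Big\}-\pi_t(\varphi_t)\pi_t(\chi_t)\Big]
=\int p_\xi(s_\xi-s)(m_\xi-m)\,\mu(d\xi).
\]
Integrate over $t$ and apply Lemma \ref{L2}. Since $p_\xi(t)=g(t)Qe_t(\xi)$, we obtain
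\[
J\ge L^{-C}\int g(t)\Var_\mu(Qe_t)\,dt+L^C\lambda H' .
\]
By \eqref{GD}, there are therefore constants $0<C'\le C''$, depending only on $\nu$, with
\begin{equation}\label{IJ}
I\le L^{C'}J-L^{C''}\lambda H' .
\end{equation}

\emph{Step 2.} The seminorm $\|\cdot\|_G=G_\mu(\cdot)^{1/2}$ is bounded by the supremum norm. Substitute $t=\tan\theta$. Then $g(t)\,dt=c_\nu|\cos\theta|^{\nu-1}d\theta$ and
\[
e_t=\{\cos^2\theta+(\sin\theta-x\cos\theta)^2\}^{-(\nu+1)/2}.
\]
For real $\theta$ the expression in braces is at least $(1+L)^{-2}$. Its derivative is at most $CL^2$ in modulus for $|\operatorname{Im}\theta|\le1$. So $e_t$ is a $\pi$-periodic analytic function of $\theta$, bounded by $L^C$, in the strip $|\operatorname{Im}\theta|\le cL^{-4}$. Its Fourier sum $P_\theta$ of degree $N$ satisfies
\[
|e_t-P_\theta|+|\partial_\theta(e_t-P_\theta)|\le\epsilon_N:=L^Ce^{-cN/L^4}
\]
for all real $\theta$ and $|x|\le L$.

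Let $S_0=\max_\theta\|P_\theta\|_G$. Bernstein's inequality, applied to each linear functional dominated by the seminorm, gives $\|\partial_\theta P_\theta\|_G\le NS_0$. Thus $\|P_\theta\|_G\ge S_0/2$ on an arc of length $1/N$. That arc has mass at least $cN^{-\nu-1}$ under $g(t)\,dt$. It follows that $S_0^2\le CN^{\nu+1}(I+\epsilon_N^2)$, and so
\begin{equation}\label{S}
S:=\sup_\theta(\|e_t\|_G+\|\partial_\theta e_t\|_G)\quad\text{satisfies}\quad S^2\le CN^{\nu+3}(I+\epsilon_N^2).
\end{equation}

\emph{Step 3.} Since $g_t=g(t)e_t$ and $\partial_t=\br t^{-2}\partial_\theta$,
\[
\|g_t\|_G\le Sg(t),\qquad \|\partial_tg_t\|_G\le CSg(t)/\br t .
\]
As $e_t\chi_t=-\br t\,\partial_tg_t/g(t)$, we get $\|e_t\chi_t\|_G\le CS$. By \eqref{stein},
\begin{align*}
\|(t-x)g_t\|_G&\le CSg(t)\int_0^1a\kappa(a)\,da+S\int_{|t-b|\ge1}\kappa(|t-b|)g(b)\,db\\
&\le CS\br t^{-\nu}.
\end{align*}
For the last step, split the second integral at $|b|=|t|/2$. On the inner part $\kappa\le C\br t^{-\nu}$. On the outer part $\kappa\le C$, and $g$ has mass at most $C\br t^{-\nu}$ there. Hence $\|e_t\varphi_t\|_G\le CS$.

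Together with \eqref{comp2}, these bounds give $H\le L^CS^2$. Take $N=\lceil CL^5\log(1/\eta)\rceil$ in \eqref{S}. Then $H\le\{L\log(1/\eta)\}^CI+\eta$, and \eqref{IJ} completes the proof.
\end{proof}

We return to the regression model. Let $z\sim N(0,I_n)$ and $y=Bz+\varepsilon$, where $B$ has at most $n$ rows, each of squared norm at most $v$. Write $f_j=(Bz)_j$. This covers every stage of the procedure.

Call a measurable function $F(z,y)$ \emph{admissible} if $|F|\le1$ and $F(\cdot,y)$ is Lipschitz for each $y$. Put $\cE(F)=E|\nabla_zF|^2$. The next proof bounds a quantity by its own decrement across scales, a pattern familiar from quantitative homogenization \citep{AS}.

\begin{lemma}\label{L5}
Let $0<\eta<1/2$ and $\ell=v\log(2n/\eta)$. There is $\lambda\le\exp(C\ell^C)$, not depending on $B$, such that every admissible $F$ satisfies
\[
E|\Cov(F,z\mid y)|\le\eta+\{\lambda\cE(F)\}^{1/2}.
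\]
\end{lemma}

\begin{proof}
Note that $\ell\ge1$, and that $2n/\eta$ and $v$ are at most $e^\ell$. Let $L=C_0\ell$, where $C_0$ is a large constant to be chosen.

\emph{Step 1: truncation.} Put
\[
w(z)=\prod_j\min\{1,(L-|f_j|)_+\}^2,\qquad \tau=P(\max_j|f_j|>L-1)\le2ne^{-C_0^2\ell/8}.
\]
Let $P'$ have density $w/Ew$ with respect to the joint law $P$ of $(z,y)$. A prime on $E$, $\Var$ or $\Cov$ refers to $P'$. Under $P'$ the errors keep their law and are independent of $z$, while all $|f_j|\le L$. For large $C_0$,
\[
P'\le2P,\qquad E(dP'/dP-1)^2\le2\tau,\qquad E'|\nabla\log w|^2\le8n^2v\tau .
\]

Let $\pi$ be the law of $z$ given $y$ under $P'$, with resolvent $\Pi$. For each $j$, apply Lemma \ref{L4} with accuracy $e^{-8\ell}$, with $x=f_j$, and with $\mu$ the law of $z$ under $P'$ given all responses except $y_j$. Then $p(t)$ is the conditional density of $y_j$, and $\pi_{y_j}=\pi$. Take expectations and sum over $j$. Writing $\mathcal H$ for the sum of the expected values of $H$, we get
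\begin{equation}\label{sum}
\mathcal H\le A_1\mathcal J-A_2\lambda\partial_\lambda\mathcal H+e^{-7\ell},\qquad
\mathcal J=-\sum_jE'\Cov_\pi\{f_j,\Pi\psi(\varepsilon_j)\},
\end{equation}
where $1\le A_1\le A_2\le(8C_0\ell^2)^C$.

\emph{Step 2: the Gaussian prior.} Put
\[
h=\Pi z-\pi(z),\qquad \mathcal G=E'(z\cdot h)=\sum_lE'G_\pi(z_l).
\]
By \eqref{GD}, $E'|h|^2+\lambda E'\sum_l|\nabla h_l|^2=\mathcal G\le2n$. Since $\Pi$ is self-adjoint, $\mathcal J=-E'\{h\cdot B^\top\psi(\varepsilon)\}$, where $\psi$ acts coordinatewise.

The density of $\pi$ is locally Lipschitz. Its logarithmic gradient is $-z+\nabla\log w+B^\top\psi(\varepsilon)$, which lies in $L^2(\pi)$. Integration by parts is therefore valid on the domain of $\cE_\pi$, and gives
\[
\mathcal J+\mathcal G=E'\operatorname{div}h+E'(h\cdot\nabla\log w)\le(2n^2/\lambda)^{1/2}+4(n^3v\tau)^{1/2}.
\]
Choose $C_0$ so large that $A_1$ times the right side is at most $e^{-7\ell}$ for all $\lambda\ge\lambda_0:=e^{C_0\ell}$. Since $\mathcal G$ is nonincreasing in $\lambda$, \eqref{sum} shows that $\mathcal F=\mathcal H+\mathcal G$ satisfies
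\[
\mathcal F\le-A_2\lambda\partial_\lambda\mathcal F+e^{-6\ell},\qquad\lambda\ge\lambda_0 .
\]
Thus $\lambda^{1/A_2}(\mathcal F-e^{-6\ell})$ is nonincreasing there. Also $\mathcal F(\lambda_0)\le nL^C$. Hence $\mathcal G\le e^{-5\ell}$ at $\lambda=\exp(C\ell^C)$, for a suitable $C$.

\emph{Step 3: conclusion.} By \eqref{res},
\[
\Cov_\pi(F,z_l)=\Cov_\pi(F,\Pi z_l)+\lambda\cE_\pi(F,\Pi z_l).
\]
The Cauchy--Schwarz inequality and $P'\le2P$ give
\begin{equation}\label{covtr}
E'|\Cov_\pi(F,z)|\le\{1+2\lambda\cE(F)\}^{1/2}\mathcal G^{1/2}\le\eta/2+\{\lambda\cE(F)\}^{1/2}.
\end{equation}

To return to $P$, put $\bar F=F-E(F\mid y)$, and let $a(y)$ be a unit vector in the direction of $\Cov(F,z\mid y)$. The quantity to be bounded is $E(\bar F\,a\cdot z)$. It differs by at most $2(2n\tau)^{1/2}$ from
\[
E'(\bar F\,a\cdot z)=E'\{a\cdot\Cov_\pi(F,z)\}+E'(b\,a\cdot z),\qquad b=\pi(\bar F).
\]
Here $|b|\le2$ and $E'b^2=E'(\bar Fb)-E(\bar Fb)\le4(2\tau)^{1/2}$. The two additional errors are thus at most $Cn^{1/2}\tau^{1/4}$. This is below $\eta/2$ for large $C_0$, and \eqref{covtr} finishes the proof.
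\end{proof}

We pass from linear functions to all functions by stochastic localization \citep{Eldan,CE}. It was used to prove weak Poincar\'e inequalities by \cite{EEGP} and \cite{HMRW}. The latter paper also derives annealing guarantees from such inequalities.

\begin{lemma}\label{L6}
Let $0<\eta<1/2$ and $\ell=v\log(2n/\eta)$. There are $\lambda\le\exp(C\ell^C)$ and a measurable $W(y)\ge0$ with $EW\le\eta$ such that, for every $y$ and every Lipschitz $F(z)$ with $|F|\le1$,
\[
\Var(F\mid y)\le W(y)+\lambda E(|\nabla F|^2\mid y).
\]
\end{lemma}

\begin{proof}
Let $F(z,y)$ be admissible. Put $\zeta_t=tz+\mathcal B_t$, where $\mathcal B$ is an independent standard Brownian motion. By the filtering equation, the martingale $E(F\mid y,\zeta_t)$ has quadratic variation rate $|V_t|^2$, where $V_t=\Cov(F,z\mid y,\zeta_t)$. Hence
\[
E\Var(F\mid y)=E\Var(F\mid y,\zeta_{t_0})+\int_0^{t_0}E|V_t|^2\,dt .
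\]
Take $t_0=(\nu+1)nv$. The negative log density of $z$ given $(y,\zeta_{t_0})$ has Hessian
\[
(1+t_0)I+B^\top\operatorname{diag}\{\psi'(\varepsilon_j)\}B\succeq I .
\]
By the Brascamp--Lieb inequality, the first term is at most $\cE(F)$.

Given $\zeta_t$ alone, $z$ is normal with covariance $I/(1+t)$. After centring and rescaling, this is the same model with $B$ replaced by $B/\sqrt{1+t}$. Lemma \ref{L5} with accuracy $\eta_1$, followed by Jensen's inequality, gives
\[
E|V_t|\le\eta_1+\{\lambda_1\cE(F)\}^{1/2},
\]
where we may take $\lambda_1\ge1$. Moreover, $E|V_t|^3\le8E|z|^3\le Cn^{3/2}$.

If $\cE(F)\le\eta_1^2/\lambda_1$, the Cauchy--Schwarz inequality now gives
\[
E\Var(F\mid y)\le\eta_1^2+Cn^{7/4}v\,\eta_1^{1/2}\le\eta
\]
for $\eta_1=c\eta^2/(n^4v^2)$. Otherwise $E\Var(F\mid y)\le1\le\lambda\cE(F)$, with $\lambda=\lambda_1/\eta_1^2$. In both cases $E\Var(F\mid y)\le\eta+\lambda\cE(F)$, and $\lambda\le\exp(C\ell^C)$.

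Take a countable family of smooth compactly supported functions bounded by 1 that contains zero and is $C^1$-dense among such functions. Let $W(y)$ be the supremum of $\Var(F\mid y)-\lambda E(|\nabla F|^2\mid y)$ over this family. Choosing the best of finitely many members for each $y$ gives an admissible function. So $EW\le\eta$ by monotone convergence. Approximation extends the inequality to all Lipschitz $F$ with $|F|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $f=K^{1/2}z$. The sweeps for $f$ are the image of the corresponding sweeps for $z$, so it suffices to work with $z$. Fix $y'\in\mathcal N(y)$, and let $\pi_i$ and $\pi_i'$ be the stage $i$ posteriors of $z$ for $y$ and $y'$. By \eqref{basic},
\[
\Theta^{-1}\le d\pi_i'/d\pi_i\le\Theta,\qquad \Theta=(1+R)^{2(\nu+1)q}.
\]
Let $W_i$ be given by Lemma \ref{L6} at stage $i$, with a common $\lambda$ and with $\eta$ to be chosen. For Lipschitz $F$ with $|F|\le1$,
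\begin{equation}\label{wp}
\Var_{\pi_i'}(F)\le\Theta W_i(y)+\Theta^2\lambda\cE_{\pi_i'}(F).
\end{equation}

Let $\cP$ be the transition operator of a sweep for $\pi_i'$. It is reversible, and
\[
\cP F(z)=E\{\phi(\omega)\mid z\},\qquad \phi(\omega)=E(F\mid\omega),
\]
with expectations under the joint posterior of $(z,\omega)$. The Fisher information about $\varepsilon$ in the law $G\{(\nu+1)/2,(1+\varepsilon^2)/2\}$ is
\[
2(\nu+1)\varepsilon^2/(1+\varepsilon^2)^2\le(\nu+1)/2 .
\]
Differentiating under the integral and using $\|K\|\le nv$ gives
\[
|\nabla\cP F|^2\le Cnv\Var\{\phi(\omega)\mid z\}.
\]
Hence $\cP F$ is Lipschitz for bounded $F$, and
\[
\cE_{\pi_i'}(\cP F)\le Cnv\,[\pi_i'(F^2)-\pi_i'\{(\cP F)^2\}].
\]
Apply this to successive iterates and sum. If $|F|\le1$, some $t\in\{1,\dots,T\}$ has $\cE_{\pi_i'}(\cP^tF)\le Cnv/T$. The variance does not increase under $\cP$, so \eqref{wp} gives
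\begin{equation}\label{decay}
\Var_{\pi_i'}(\cP^TF)\le\Theta W_i(y)+C\Theta^2\lambda nv/T .
\end{equation}

Let $h=d\pi_{i-1}'/d\pi_i'$ and $g_i=g(y_i'-f_i)$. By \eqref{basic},
\[
\pi_i'(h^2)=\pi_{i-1}'(g_i)\,\pi_{i-1}'(1/g_i)\le\Theta Z_i(y),\qquad Z_i=\pi_{i-1}\{(1+|f_i|)^{2\nu+2}\},
\]
and $EZ_i\le Cv^{\nu+1}$. By reversibility, $\pi_{i-1}'\cP^T$ has density $\cP^Th$ with respect to $\pi_i'$. For $U\ge1$, split $h=\min(h,U)+(h-U)_+$ and apply \eqref{decay} to $\min(h,U)/U$. This gives
\[
\|\pi_{i-1}'\cP^T-\pi_i'\|_{\TV}\le\frac{\Theta Z_i(y)}U+U\Big\{\Theta W_i(y)+\frac{C\Theta^2\lambda nv}T\Big\}^{1/2}.
\]
Markov kernels contract total variation. The error after any stage is therefore at most the sum of these bounds over $i\le n$, and this sum does not depend on $y'$.

Take $U=Cn\Theta v^{\nu+1}/\delta$ and $\eta=\delta^2/(8n^2U^2\Theta)$. The expectation of the sum is at most $\delta$ once $T\ge C\Theta\lambda nv/\eta$. Finally,
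\[
\log(2n/\eta)\le Cv\{\log(2n/\delta)+q\log(1+R)\},
\]
so the bound on $\lambda$ in Lemma \ref{L6} gives the stated condition on $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $p_i$ be the density of $y_i$ given $y_1,\dots,y_{i-1}$, and let $\hat p_i$ be the $i$th factor of \eqref{phat}. For fixed seeds, $\hat p_i$ is a probability density in $y_i$ determined by the earlier responses. Telescoping the two products gives
\[
E|\hat p(y)/p(y)-1|\le\sum_{i=1}^nE\int|\hat p_i(t)-p_i(t)|\,dt ,
\]
where the earlier responses have their law under the model.

Use Theorem \ref{thm1} with $q=0$ and accuracy $\delta/(4nM)$. The $M$ states after stage $i-1$ can be coupled to independent exact posterior draws, with failure probability at most $\delta/(4n)$. For exact draws, \eqref{basic} bounds the expected integral by
\[
M^{-1/2}\int\{Eg(t-f_i)^2\}^{1/2}dt\le C(v^{\nu+1}/M)^{1/2}\le\delta/(2n).
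\]
Each term of the sum is thus at most $\delta/n$, which proves (i).

Averaging (i) over $\vartheta$ gives
\[
E\int\sum_\vartheta\Pi_0(\vartheta)|\hat p_\vartheta(y)-p_\vartheta(y)|\,dy\le\delta .
\]
For positive vectors $a$ and $b$, the total variation distance between their normalizations is at most $\|a-b\|_1/\|a\|_1$. So the draw of $\vartheta$ has expected error at most $\delta$. By Theorem \ref{thm1}, the fresh run adds at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Constants may now depend on $g$. Let $0<\nu\le11/5$, and take an instance of equal sums of large size $m$. Choose an integer $b$ with $C_0\log_2m\le b\le m/4$, where $C_0$ is a large constant, and put $r=\lfloor m/b\rfloor$.

\emph{Step 1: the kernel.} Write the given integers in base $m$. This gives digit vectors $a_1,\dots,a_m\in\{0,\dots,m-1\}^d$, with $d=\lceil m/(8\log_2m)\rceil$. For $s\in\{0,1\}^{rb}$, put $h(s)=\sum_is_ia_i$. It suffices to find $s\ne s'$ with $h(s)=h(s')$. The map $h$ takes at most $m^{2d}\le m^22^{m/4}$ values.

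Let $n_0=r2^b$, and index coordinates by pairs $(l,u)$ with $1\le l\le r$ and $u\in\{0,1\}^b$. Let $A$ be the $d\times n_0$ matrix whose column $(l,u)$ is $\sum_{i\le b}u_ia_{(l-1)b+i}$. Every column has norm at most $m^3$. Cutting $s$ into $r$ words of length $b$ selects one coordinate from each of the $r$ groups, and the selected columns sum to $h(s)$. Put
\[
t=\lceil2^{b/\min(\nu,2)}\rceil,\qquad a=m^5t,\qquad K_0=a^2\Big(m^2A^\top A+\frac{I}{4m}\Big)^{-1}.
\]
Then $K_0\preceq4ma^2I$ and $AK_0A^\top\preceq(a/m)^2I$. Let $y=f+\varepsilon$, with $f\sim N(0,K_0)$.

\emph{Step 2: outliers that encode a subset.} Let $S_s$ be the event that
\begin{itemize}
\item the errors selected by $s$ lie in $[a,a(1+m^{-6})]$;
\item all other errors lie in $[-t,t]$;
\item $|\varepsilon^\circ|\le a$ and $|A\varepsilon^\circ|\le a/(2m)$, where $\varepsilon^\circ$ is $\varepsilon$ with the selected coordinates set to zero.
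\end{itemize}
The first two requirements define disjoint events of equal probability as $s$ varies. Hence $P(S_s)\le2^{-rb}$. On $S_s$,
\begin{equation}\label{shape}
|A\varepsilon-ah(s)|\le a/m,\qquad |\varepsilon|^2\le4ma^2 .
\end{equation}

By (C1), $P(|\varepsilon_1|>t)\le C2^{-b}$ and $E(\varepsilon_1^2\mid|\varepsilon_1|\le t)\le Cbt^22^{-b}$. Given the first two requirements, the coordinates of $\varepsilon^\circ$ are independent and centred. So $|\varepsilon^\circ|^2$ and $|A\varepsilon^\circ|^2$ have conditional means at most $Cmt^2$ and $Cm^7t^2$. The third requirement therefore has conditional probability at least $1/2$, and
\[
P(S_s)\ge(cm^{-6}a^{-\nu})^r .
\]

Let $\Omega_s=S_s\cap\{|Af|\le a/4\}$ and $\Omega=\bigcup_s\Omega_s$. The extra requirement is independent of $\varepsilon$ and has probability at least $1-16d/m^2$. Summing over $s$ gives
\begin{equation}\label{PE}
P(\Omega)\ge2^{-(\nu-2)_+m/2}\,m^{-Cr}.
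\end{equation}
On $\Omega_s$ we have $|Ay/a-h(s)|<1/2$, so $y$ determines the integer vector $h(s)$.

\emph{Step 3: a posterior draw gives a collision.} Draw $f'$ from the exact posterior, independently of $f$ given $y$, and put $\varepsilon'=y-f'$. Define $\Omega'$ and $\Omega_s'$ from $(f',\varepsilon')$. Then
\[
P(\Omega\cap\Omega')=E\{P(\Omega\mid y)^2\}\ge P(\Omega)^2 .
\]
On this event the two encoded strings have the same value of $h$. We show that they are seldom equal.

Let $p_s$ be the density of $y$ given $S_s$, and $p$ the density of $y$. Since $P(S_s\mid y)\le2^{-rb}p_s(y)/p(y)$,
\[
\sum_sP(\Omega_s\cap\Omega_s')\le E\max_sP(S_s\mid y)\le2^{-rb}\int\max_sp_s .
\]
Fix a value $h_0$ of $h$ with $N_0$ preimages. Take one vector $e$ satisfying \eqref{shape} for this value, and let $\phi$ be the $N(e,K_0)$ density. Any other such vector $\varepsilon$ satisfies $(\varepsilon-e)^\top K_0^{-1}(\varepsilon-e)\le8$. The formula for the chi-square distance between normal laws, together with convexity, gives $\int p_s^2/\phi\le\exp(8)$ whenever $h(s)=h_0$. Therefore
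\[
\int\max_{h(s)=h_0}p_s\le\Big(\sum_{h(s)=h_0}\int p_s^2/\phi\Big)^{1/2}\le CN_0^{1/2}.
\]
Sum over $h_0$ by the Cauchy--Schwarz inequality, and use $rb\ge3m/4$. This gives
\[
\sum_sP(\Omega_s\cap\Omega_s')\le C(m^22^{m/4-rb})^{1/2}\le Cm2^{-m/4}.
\]
Since $\nu-2\le1/5$ and $r\log_2m\le m/C_0$, \eqref{PE} shows that this is at most $P(\Omega)^2/2$ for large $C_0$ and $m$.

Now read $s$ and $s'$ from the largest coordinates of $\varepsilon$ and $\varepsilon'$ in each group. They solve the instance with probability at least $P(\Omega)^2/2$. On the event considered, it suffices to know the coordinates to within $1$.

\emph{Step 4: amplification.} Let
\[
n_*=2^{(\nu-2)_+m+b}\,m^{Cm/b},\qquad v_*=m^{12}\,2^{2b/\min(\nu,2)} .
\]
For $n\ge n_*$, let $K$ be block diagonal with $\lfloor n/n_0\rfloor$ copies of $K_0$, completed by an identity block. Then $\max_jK_{jj}\le v_*$. Both the model and the posterior factorize over the copies. With a suitable $C$, an exact posterior draw solves the instance in some copy with probability at least $0.9$.

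Simulate $(f,\varepsilon)$ and run a sampler in place of the exact draw. The success probability is then at least $0.4$. The total time is bounded by a fixed polynomial in $n$, $m$ and the running time of the sampler.

For (i), take $b=\lceil\sqrt{m\log m}\,\rceil$ and $n=\lceil\max(n_*,v_*)\rceil$. Then $\log n$ is of exact order $\sqrt{m\log m}$, so $(\log n)^2/\log\log n=O(m)$. A sampler as in (i) contradicts (C2) when $c$ is small.

For (iii), the same choice gives $n=2^{(\nu-2)m+o(m)}$. This contradicts (C2) when $\beta(\nu-2)$ is a sufficiently small multiple of $\gamma$.

For (ii), take $b=\lceil C_*\log_2m\rceil$, with $C_*\ge C_0$, and $n=\lceil n_*\rceil$. For large $m$ we have $cm/C_*\le\log n\le Cm/C_*$ and $v_*\le(\log n)^{CC_*}$. Given $\beta$, a sufficiently large $C_*$ again contradicts (C2).
\end{proof}

\end{document}
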